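# The Query Complexity of Avoiding Nonsense in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to fit a generative model that rarely produces invalid outputs, when nothing is assumed about which outputs are invalid and the learner can only ask an auditor about individual ones. Hanneke, Kalai, Kamath and Tzamos (2018) showed that polynomially many queries suffice. We determine the optimal number. Consider $N$ candidate models, a loss bounded by $M$, excess loss $\varepsilon$ and excess invalidity $\eta$. To compete with the best fully valid model, $\Theta(M\log N/(\varepsilon\eta))$ queries are necessary and sufficient, a factor $M/\varepsilon$ below the previous bound. For convex losses we also find the optimal rate for competing with partially valid models. It is never larger, although the previous bound was cubic in both $1/\varepsilon$ and $1/\eta$. For the log-loss, $O(\log N\log(1/\eta)/\eta)$ queries suffice to compete with nearly valid models, independently of $\varepsilon$ and without realizability. Our algorithms resemble the auditor-based approach to individual fairness of Bechavod, Jung and Wu (2020). They never learn the constraint, and instead turn each complaint into a penalized training example.

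## 1 Introduction

A generative model can fit its training data well and still produce nonsense: programs that do not compile, impossible molecules, false statements. The training data contain only valid examples, and the best fit within a misspecified class may put much of its mass elsewhere. A natural remedy is to show some outputs to an auditor. Auditing is expensive, so we would like to know how much of it is needed.

Hanneke et al. (2018) formalized this question. Their learner receives positive examples and may query the validity of any point. It must be almost always valid, and almost as accurate as the best valid model in a given class. The set of valid points is arbitrary, so it cannot be learned. They proved that a learner that outputs a member of the class may need exponentially many queries, while an improper learner needs only polynomially many. To our knowledge their general upper bounds have not been improved, and no matching lower bound was known.

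A similar difficulty arises in individual fairness. Bechavod et al. (2020) enforce a constraint defined by an unknown, unstructured similarity measure, using an auditor who points to violations. They do not estimate the measure. Each complaint becomes artificial training data with a fixed penalty, and one comparison of Lagrangian losses against a feasible policy controls both accuracy and violations. The average of the deployed policies then generalizes. Our first algorithm uses a similar fixed penalty. We obtain the optimal query complexity in both settings of Hanneke et al.

### 1.1 Overview of Model and Results

The learner knows a class $Q$ of $N$ distributions and a nonincreasing loss with values in $[0,M]$. Its benchmark is the best model in $Q$ with invalidity at most $\alpha$. It must come within $\varepsilon$ of that model's loss and have invalidity at most $\alpha+\eta$. The table gives query bounds at constant confidence. All our algorithms use $O(M^2\log N/\varepsilon^2)$ positive examples, as the earlier ones do.

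| Setting | Hanneke et al. | Our upper bound | Our lower bound |
|---|---|---|---|
| $\alpha=0$, any loss | $O\left(\frac{M^2\log N}{\varepsilon^2\eta}\right)$ | $O\left(\frac{M\log N}{\varepsilon\eta}\right)$ | matching |
| any $\alpha$, convex loss | $\tilde O\left(\frac{M^3\log^2N}{\varepsilon^3\eta^3}\right)$ | $O\left(\frac{M\log N}{\varepsilon(\eta+\alpha\varepsilon/M)}\right)$ | matching, for $\alpha\le\frac14$ |
| $\alpha\le\eta$, log-loss | first row, for $\alpha=0$ | $O\left(\frac{\log N\log(2/\eta)}{\eta}\right)$ | $\Omega\left(\frac{\log N}{\eta}\right)$, at $\alpha=\eta$ |

- **A reduction to penalized risk minimization.** Our first algorithm repeatedly minimizes a Lagrangian loss over $Q$, and audits only the part of the minimizer that no earlier minimizer covered. It gives the first row. Up to logarithmic factors, the bound extends to infinite classes, with pseudo-dimension in place of $\log N$ (Theorem 4.1).

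- **For the log-loss, accuracy costs no queries.** The same algorithm gives the third row, provided the loss is capped at no less than four times the target loss (Theorem 4.2). Merely testing whether one given model has invalidity $0$ or $\eta$ already takes order $1/\eta$ queries.

- **Partial validity is no harder than full validity.** Exponential weights, followed by a trimmed average, gives the second row (Theorem 4.4). When $\alpha>0$ it can meet the constraint exactly, with $\eta=0$.

- **Lower bounds for all learners.** The lower bounds apply to improper, randomized learners, even those given $N$ positive examples. They require $N$ to be at least a fixed polynomial in the inverse error parameters. The first two are for a worst-case convex loss (Theorems 5.1 and 5.2).

### 1.2 Related Work

**Closing the gaps in Hanneke et al. (2018).** This is the closest work. For $\alpha=0$, their algorithm alternates between auditing a model and minimizing the loss over models that avoid all known invalid points. It outputs a random iterate, restricted to the supports of later iterates. For $\alpha>0$, they scan loss levels, audit a uniform mixture, and eliminate models using truncated importance weights. We retain their ideas of removing mass that other models do not corroborate and of searching over loss levels. Our savings come from accumulating evidence across rounds, so that no single round needs an accurate estimate.

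Rittler and Chaudhuri (2024) ask when validity is cheaper than those bounds suggest. They give improvements when the data distribution belongs to the class and the loss is the log-loss, and when the valid region belongs to a VC class. Theorem 4.2 needs neither realizability nor structure on the valid region. Kalai and Vempala (2024) and Kalavasis et al. (2025) prove limits on avoiding hallucination in other models of generation.

The fixed penalty in Algorithm 1 comes from Bechavod et al. (2020), who also use an average policy. One obstacle is new here. In their setting, each complaint separates the deployed policy from every comparator by a fixed margin. In ours, each model may have its own private nonsense, so auditing one model can say nothing about the others. Clipping and trimming address this.

The update in Section 4.3 is exponential weights (Freund and Schapire, 1997) with a damped importance weight, as in implicit exploration (Kocák et al., 2014; Neu, 2015) and logarithmic smoothing (Sakhi et al., 2024). The lower bounds combine Fano's method with the standard list-recovery property of random codes.

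## 2 Model and Preliminaries

### 2.1 Distribution Learning with an Auditor

Let $X$ be countable. There is an unknown distribution $p$ on $X$ and an unknown *invalidity function* $c:X\to[0,1]$. The learner knows a class $Q$ of distributions on $X$, called *models*, and a nonincreasing function $L:[0,1]\to[0,M]$. For $g:X\to[0,1]$, write

$$
|g|=\sum_x g(x),\qquad \mathrm{Loss}(g)=\mathbb E_{x\sim p}L(g(x)),\qquad \mathrm{Inv}(g)=\sum_x g(x)c(x).
$$

The learner draws independent examples from $p$ and makes adaptive queries. A query at $x$ returns $c(x)$.

As in Hanneke et al., the learner knows one point $x_0$ with $c(x_0)=0$. When the data are valid, any example will do. A *policy* is a function $f\ge0$ with $|f|\le1$. Putting the missing mass on $x_0$ turns a policy into a distribution without increasing its loss or invalidity, so it suffices to output a policy.

Fix $\alpha\in[0,1]$, $\eta\in(0,1]$, $\varepsilon\in(0,M]$ and $\delta\in(0,1/2]$. We assume that some model has invalidity at most $\alpha$, and that the minima over $Q$ below are attained. Let $q^*$ minimize the loss among such models, and put $\mathrm{OPT}=\mathrm{Loss}(q^*)$.

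**Definition 2.1 (Good policy).** A policy $f$ is *good* if $\mathrm{Loss}(f)\le\mathrm{OPT}+\varepsilon$ and $\mathrm{Inv}(f)\le\alpha+\eta$.

For finite classes we write $N=|Q|\ge2$. The symbols $\wedge$ and $\vee$ denote pointwise minimum and maximum. We also put

$$
\gamma=\frac{\eta}{\alpha+\eta},
$$

so that $\gamma\ge1/2$ whenever $\alpha\le\eta$.

### 2.2 Models as Classifiers

Give $X\times(0,1]$ the product of counting measure and length, which we call *area*. The region under $g$ is

$$
G(g)=\{(x,u):u\le g(x)\}.
$$

It has area $|g|$, and $\mathrm{Inv}(g)=\int_{G(g)}c$. We view a model $q$ as the classifier that labels $G(q)$ positive. The *pseudo-dimension* of $Q$ is the VC dimension of these regions.

**Definition 2.2 (Audit).** To *audit* $(x,u)$, query $x$ and then *flag* the point with probability $c(x)$.

A flagged point will serve as a negative training example.

**Remark 2.3.** Our algorithms use only the flags, so a noisy yes/no auditor is enough. Our lower bounds hold with an exact auditor, a binary function $c$, and data that are always valid.

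## 3 The Lagrangian Leader

### 3.1 Lagrangian Formulation

The algorithm maintains *envelopes* $0=g_0\le g_1\le\cdots$. The region $G(g_t)$ is the part of the space that has been audited by round $t$. We cannot afford to estimate $\mathrm{Inv}(q)$ for every model, so we estimate its audited part,

$$
I_t(q)=\mathrm{Inv}(q\wedge g_t).
$$

Call estimates $\hat I_t$, with $\hat I_0=0$, *accurate* if for all $q\in Q$ and all audited rounds $t$,

$$
|\hat I_t(q)-I_t(q)|\le\frac{\gamma}{16}I_t(q)+\frac{\eta}{16}. \tag{1}
$$

Let $\widehat{\mathrm{Loss}}$ be the empirical loss on a first sample.

**Definition 3.1 (Lagrangian loss).** With the fixed multiplier $C=8M/\eta$, let

$$
\mathcal L_t(q)=\widehat{\mathrm{Loss}}(q)+C\Big(\hat I_{t-1}(q)-\alpha-\frac\eta8\Big)_+ .
$$

**Algorithm 1 (Lagrangian leader).** The parameters are a round limit $R$ and an area budget $K\ge1$.

1. For $t=1,2,\dots$:
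   - Choose $q_t\in\arg\min_{q\in Q}\mathcal L_t(q)$.
   - Set $f_t=q_t\wedge g_{t-1}$ and $g_t=q_t\vee g_{t-1}$.
   - If $t=R$ or $|g_t|>K$, set $\tau=t$ and leave the loop.
   - Otherwise compute $\hat I_t$ by auditing as in Lemma 3.4.
2. Let $s_t=\min\{1+\gamma/2,\ 1/|f_t|\}$, with $1/0=\infty$. The *candidates* are the policies $s_1f_1,\dots,s_\tau f_\tau$ and $\eta g_\tau/|g_\tau|$.
3. Return the candidate with the least empirical loss on a second, independent sample.

As in Bechavod et al., comparing with a feasible model bounds the loss and the violation together.

**Theorem 3.2.** Suppose the estimates are accurate and $|\widehat{\mathrm{Loss}}(q)-\mathrm{Loss}(q)|\le\varepsilon/8$ for all $q\in Q$. Then $\mathrm{Loss}(q_t)\le\mathrm{OPT}+\varepsilon/4$ for all $t\le\tau$, and every candidate has invalidity at most $\alpha+\eta$.

*Proof.* We have $I_{t-1}(q^*)\le\alpha$ and $\gamma\alpha\le\eta$. Hence (1) gives $\hat I_{t-1}(q^*)\le\alpha+\eta/8$, so $q^*$ pays no penalty. Therefore

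$$
\widehat{\mathrm{Loss}}(q_t)+C\Big(\hat I_{t-1}(q_t)-\alpha-\frac\eta8\Big)_+\le\widehat{\mathrm{Loss}}(q^*)\le M.
$$

Dropping the penalty gives the loss bound. Dropping the loss gives $\hat I_{t-1}(q_t)\le\alpha+\eta/4$. Since $I_{t-1}(q_t)=\mathrm{Inv}(f_t)$, inequality (1) implies

$$
\Big(1-\frac\gamma{16}\Big)\mathrm{Inv}(f_t)\le\alpha+\frac{5\eta}{16}\le\Big(1-\frac\gamma{16}\Big)\Big(\alpha+\frac\eta2\Big).
$$

Thus $\mathrm{Inv}(s_tf_t)\le(1+\gamma/2)(\alpha+\eta/2)\le\alpha+\eta$. The last candidate has total mass $\eta$. ∎

**Remark 3.3.** When $\alpha=0$, no flagged point lies in $G(q^*)$, and the estimates below satisfy $\hat I_t(q^*)=0$. The same proof then works with the penalty $C\hat I_{t-1}(q)$. Each round becomes one weighted empirical risk minimization over the positive examples and the flagged points.

### 3.2 Auditing a Growing Envelope

The cost of accurate estimates is proportional to the audited area, even though the envelope depends on earlier answers.

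**Lemma 3.4.** For finite $Q$, there is an auditing rule that makes

$$
O\Big(\frac{K\ln(N/\delta)}{\gamma\eta}\Big)
$$

queries and is accurate with probability at least $1-\delta/2$. If $Q$ has pseudo-dimension $d\ge1$, the same holds with $\tilde O\big(K(d+\ln(1/\delta))/(\gamma\eta)\big)$ queries. Here $\tilde O$ hides factors polylogarithmic in $R$ and in its argument.

*Proof.* We treat finite classes here and pseudo-dimension in Appendix A. Put $\theta=\gamma/16$ and $m=16\ln(8N/\delta)/(\theta\eta)$.

In round $t$, audit a Poisson number of independent uniform points of $G(g_t)\setminus G(g_{t-1})$, with mean $m(|g_t|-|g_{t-1}|)$. Let $m\hat I_t(q)$ be the number of points flagged so far that lie in $G(q)$.

The envelope $g_t$ is fixed before these points are drawn. Given the past, the increment of $m\hat I_t(q)$ is therefore Poisson with mean $m(I_t(q)-I_{t-1}(q))$. For every real $\lambda$, the process

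$$
\exp\big(\lambda m\hat I_t(q)-(e^\lambda-1)mI_t(q)\big)
$$

is a nonnegative martingale with mean one. By Ville's maximal inequality, it ever exceeds $8N/\delta$ with probability at most $\delta/(8N)$.

Take $\lambda=\pm\theta$, use $e^\lambda-1\le\lambda+\lambda^2$, and take a union bound. With probability at least $1-\delta/4$, for all $q$ and $t$,

$$
\theta m\,|\hat I_t(q)-I_t(q)|\le\theta^2mI_t(q)+\ln(8N/\delta).
$$

This is (1).

The audited area is at most $K$. The same martingale for the number of all audited points, with $\lambda=1$, bounds that number by $2mK+\ln(4/\delta)$ with probability at least $1-\delta/4$. We abort if this limit would be exceeded. ∎

## 4 Achieving Accuracy and Validity Simultaneously

Theorem 3.2 certifies the clipped model $f_t$, but bounds the loss of the unclipped model $q_t$. To connect them, note that the pairs $\{f_t(x),g_t(x)\}$ and $\{q_t(x),g_{t-1}(x)\}$ coincide for every $x$. Hence

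$$
\Delta_t:=\mathrm{Loss}(f_t)-\mathrm{Loss}(q_t)=\mathrm{Loss}(g_{t-1})-\mathrm{Loss}(g_t), \tag{2}
$$

$$
\mu_t:=1-|f_t|=|g_t|-|g_{t-1}|. \tag{3}
$$

Both the loss and the mass given up by clipping telescope.

### 4.1 Arbitrary Losses

**Theorem 4.1.** Let $R=K=\lceil4M/\varepsilon\rceil$. Algorithm 1 returns a good policy with probability at least $1-\delta$. It uses $O(M^2\ln(N/\delta)/\varepsilon^2)$ examples and

$$
O\Big(\frac{M\ln(N/\delta)}{\varepsilon\gamma\eta}\Big)
$$

queries. For pseudo-dimension $d$, both bounds hold up to logarithmic factors with $d$ in place of $\ln N$.

*Proof.* For finite $Q$, the envelope changes at most $N$ times, so there are $O(N^2)$ distinct candidates. They are independent of the second sample. By Hoeffding's inequality, with probability at least $1-\delta/2$, the first sample estimates the loss of every model within $\varepsilon/8$, and the second does the same for every candidate. Appendix A gives the corresponding statement for infinite classes. Assume this event and the accuracy event of Lemma 3.4.

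Since $|g_t|\le t$, the loop ends at $\tau=R$. By (2), $\sum_{t\le R}\Delta_t\le M$, so some $t$ has $\Delta_t\le\varepsilon/4$. As $s_t\ge1$ and $L$ is nonincreasing, Theorem 3.2 gives

$$
\mathrm{Loss}(s_tf_t)\le\mathrm{Loss}(q_t)+\Delta_t\le\mathrm{OPT}+\varepsilon/2.
$$

The final selection loses at most another $\varepsilon/4$. Every candidate meets the invalidity bound, and Lemma 3.4 bounds the queries. ∎

### 4.2 The Log-Loss

Now let $L(v)=\min\{M,\ln(1/v)\}$. Mass removed by clipping can be reused to scale up what remains, and this lowers the log-loss. So a candidate can fail only if the envelope gains likelihood in proportion to its new area. But once the envelope has gained enough likelihood, it is competitive even after being scaled down to total mass $\eta$. These two facts keep the audited area logarithmic.

**Theorem 4.2.** Let $L(v)=\min\{M,\ln(1/v)\}$ with $M\ge4(\mathrm{OPT}+\varepsilon)$. Set

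$$
\Lambda=\ln\frac{12}{\gamma\eta},\qquad K=\frac{12\Lambda}{\gamma},\qquad R=1+\Big\lceil\frac{4\Lambda}{\varepsilon}\Big\rceil .
$$

Algorithm 1 returns a good policy with probability at least $1-\delta$. It uses $O(M^2\ln(N/\delta)/\varepsilon^2)$ examples and

$$
O\Big(\frac{\ln(N/\delta)\,\ln(2/\eta)}{\gamma^2\eta}\Big)
$$

queries. For pseudo-dimension $d$, both bounds hold up to logarithmic factors with $d$ in place of $\ln N$.

*Proof.* Assume the same events as in Theorem 4.1. It suffices to find a candidate with loss at most $\mathrm{OPT}+\varepsilon/2$. Suppose there is none.

By Theorem 3.2 and Markov's inequality, $p(q_t<e^{-M})\le\mathrm{Loss}(q_t)/M\le1/4$ for every $t$. For $t\ge2$ we have $f_t\ge q_t\wedge q_1$, so $p(f_t\ge e^{-M})\ge1/2$. On that set, multiplying by $s_t$ lowers the loss by exactly $\ln s_t$. Elsewhere it does not raise the loss. Also

$$
\ln s_t\ge\min\{\ln(1+\gamma/2),\ \mu_t\}\ge\gamma\mu_t/3.
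$$

Consequently, for $2\le t\le\tau$,

$$
\mathrm{OPT}+\frac\varepsilon2<\mathrm{Loss}(s_tf_t)\le\mathrm{OPT}+\frac\varepsilon4+\Delta_t-\frac{\gamma\mu_t}{6}.
$$

Sum over these rounds, using (2), (3) and $g_1=q_1$:

$$
\frac{(\tau-1)\varepsilon}{4}+\frac{\gamma(|g_\tau|-1)}{6}\le\mathrm{Loss}(q_1)-\mathrm{Loss}(g_\tau). \tag{4}
$$

Next consider the last candidate. For $0<s\le1$ we have $L(sv)\le L(v)+\ln(1/s)$. Therefore

$$
\mathrm{Loss}(q_1)<\mathrm{OPT}+\frac\varepsilon2<\mathrm{Loss}\Big(\frac{\eta g_\tau}{|g_\tau|}\Big)\le\mathrm{Loss}(g_\tau)+\ln\frac{|g_\tau|}{\eta}. \tag{5}
$$

Combine (4) and (5) with the inequality $\ln y\le\gamma y/12+\ln(12/\gamma)-1$. This gives

$$
\frac{(\tau-1)\varepsilon}{4}+\frac{\gamma|g_\tau|}{12}<\Lambda.
$$

Thus $\tau<R$ and $|g_\tau|<K$, contradicting the stopping rule.

Finally, $\gamma\ge\eta/2$ gives $\Lambda=O(\ln(2/\eta))$, and Lemma 3.4 gives the query bound. ∎

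### 4.3 Exponential Weights and the Average Policy

When $\alpha\gg\eta$, Theorem 4.1 pays a factor $1/\gamma$ to estimate invalidity precisely. For convex losses we can avoid estimating it. We run an online learner on the flagged points and average its policies. In this subsection $Q$ is finite, $L$ is convex, and we rescale so that $M=1$.

**Algorithm 2 (Trimmed exponential weights).** The inputs are $Q'\subseteq Q$ and $\beta,\delta'\in(0,1)$. Reject if $Q'$ is empty. Otherwise set $w_1(q)=1$ for $q\in Q'$, write $W_t=\sum_qw_t(q)$, and let

$$
T=\Big\lceil\frac{\ln(N/\delta'^2)}{\beta(\eta+\alpha\beta)}\Big\rceil .
$$

1. For $t=1,\dots,T$:
   - Let $\pi_t(z)=W_t^{-1}\sum_qw_t(q)\mathbf 1[z\in G(q)]$. This is a probability density on $X\times(0,1]$.
   - Define the trimmed policy $f_t(x)=\int_0^1(\pi_t(x,u)-\beta)_+\,du$.
   - Audit one point $z_t\sim\pi_t$. If it is flagged, multiply the weight of each $q$ with $z_t\in G(q)$ by $\pi_t(z_t)/(\pi_t(z_t)+\beta)$. Leave all other weights unchanged.
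2. Let $f^{\mathrm{avg}}=\frac{1-\beta}{T}\sum_tf_t$.
3. Accept and return $f^{\mathrm{avg}}$ if $W_{T+1}\ge\delta'e^{-\alpha\beta T}$. Otherwise reject.

**Lemma 4.3.** For nonempty $Q'$, Algorithm 2 has the following properties.

(a) Always, $\mathrm{Loss}(f^{\mathrm{avg}})\le\max_{q\in Q'}\mathrm{Loss}(q)+2\beta$.

(b) If $q^*\in Q'$, it rejects with probability at most $\delta'$.

(c) The probability that it accepts and $\mathrm{Inv}(f^{\mathrm{avg}})>\alpha+\eta$ is at most $\delta'$.

*Proof.* (a) Fix $t$ and $x$. Let $\psi$ be the quantile function of $q(x)$ when $q$ is drawn with probability $w_t(q)/W_t$. For $U$ uniform on $[0,1]$, set $V=\psi(U)\mathbf 1[U\le1-\beta]$. For $u>0$ we have $\Pr(V\ge u)=(\pi_t(x,u)-\beta)_+$, so $\mathbb EV=f_t(x)$. By Jensen's inequality,

$$
L(f_t(x))\le\mathbb EL(V)\le\mathbb E_qL(q(x))+\beta.
$$

Convexity also gives $L((1-\beta)v)\le L(v)+\beta$. Average over $t$, using convexity once more, and then over $x\sim p$.

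(b) Write $\mathbb E_t$ for expectation given the history before the audit of round $t$. Weights stay positive, so $\pi_t>0$ on $G(q^*)$, and

$$
\mathbb E_t\frac{w_t(q^*)}{w_{t+1}(q^*)}=1+\int_{G(q^*)}\pi_t\,c\,\frac{\beta}{\pi_t}=1+\beta\,\mathrm{Inv}(q^*)\le e^{\alpha\beta}.
$$

By Markov's inequality, $w_{T+1}(q^*)\ge\delta'e^{-\alpha\beta T}$ with probability at least $1-\delta'$.

(c) Since $\pi^2/(\pi+\beta)\ge(\pi-\beta)_+$,

$$
\mathbb E_t\frac{W_{t+1}}{W_t}=1-\beta\int c\,\frac{\pi_t^2}{\pi_t+\beta}\le1-\beta\,\mathrm{Inv}(f_t).
$$

Thus $W_t\exp\big(\beta\sum_{s<t}\mathrm{Inv}(f_s)\big)$ is a supermartingale that starts at $|Q'|\le N$. With probability at least $1-\delta'$, its final value is at most $N/\delta'$. On this event, acceptance implies

$$
\frac1T\sum_t\mathrm{Inv}(f_t)\le\alpha+\frac{\ln(N/\delta'^2)}{\beta T}\le\alpha(1+\beta)+\eta.
$$

Multiplying by $1-\beta$ gives $\mathrm{Inv}(f^{\mathrm{avg}})\le\alpha+\eta$. ∎

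It remains to find the right loss level. Early steps of the search can use a large $\beta$, so the last step dominates the cost.

**Theorem 4.4.** Let $Q$ be finite and $L$ convex. There is a learner that returns a good policy with probability at least $1-\delta$, using $O(M^2\ln(N/\delta)/\varepsilon^2)$ examples and

$$
O\Big(\frac{M\ln(N/\delta)}{\varepsilon(\eta+\alpha\varepsilon/M)}\Big)
$$

queries. If $\alpha>0$, this also holds for $\eta=0$.

*Proof.* Take $M=1$. With probability at least $1-\delta/2$, the sample estimates the loss of every model within $\varepsilon/4$. Assume this event.

Start with $\ell=0$, $\omega=1$ and the policy $f=0$. While $\omega>\varepsilon/2$, run Algorithm 2 with

$$
Q'=\{q:\widehat{\mathrm{Loss}}(q)\le\ell+\omega/3\},\qquad\beta=\frac\omega6,\qquad\delta'=\frac{\delta\varepsilon}{24\,\omega}.
$$

If it accepts, replace $f$ by its output. If it rejects, increase $\ell$ by $\omega/3$. In either case, replace $\omega$ by $2\omega/3$.

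Over all calls, $\sum1/\omega\le6/\varepsilon$. So the failures in Lemma 4.3(b) and (c) have total probability at most $\delta/2$. Outside them, the lemma preserves the invariants

$$
\ell\le\widehat{\mathrm{Loss}}(q^*),\qquad\mathrm{Loss}(f)\le\ell+\omega+\frac\varepsilon4,\qquad\mathrm{Inv}(f)\le\alpha+\eta.
$$

At termination $\omega\le\varepsilon/2$, so $f$ is good.

Number the calls backwards by $j=0,1,\dots$. Call $j$ has $\omega=\Theta((3/2)^j\varepsilon)$. The total number of queries is therefore

$$
O\Big(\sum_{j\ge0}\Big(\frac23\Big)^j\,\frac{\ln(N/\delta)+j}{\varepsilon(\eta+\alpha\varepsilon)}\Big)=O\Big(\frac{\ln(N/\delta)}{\varepsilon(\eta+\alpha\varepsilon)}\Big).\qquad∎
$$

## 5 Lower Bounds

Say that a learner *succeeds* on $(Q,L)$ if it returns a good policy with probability at least $2/3$ on every instance in which $c$ is binary, $p$ is supported on valid points, and some model has invalidity at most $\alpha$. Below, $c_1>0$ is a sufficiently small absolute constant.

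**Theorem 5.1.** Let $M=1$, $\alpha\le1/4$, $\eta\ge0$ and $\zeta=\eta+\alpha\varepsilon$. Suppose $\varepsilon,\zeta\in(0,c_1]$ and $N\ge(\varepsilon\zeta)^{-4}$. There are a convex nonincreasing loss and a class of $N$ models on which every successful learner with at most $N$ examples needs $\Omega(\ln N/(\varepsilon\zeta))$ queries.

After rescaling the loss, this matches Theorem 4.4, and matches Theorem 4.1 when $\alpha=O(\eta)$. A class of size $N$ has pseudo-dimension at most $\log_2N$, so the linear dependence on $d$ is also necessary.

**Theorem 5.2.** Let $\alpha=\eta\in(0,c_1]$, $\varepsilon\le1$ and $N\ge\eta^{-4}$. There are a capped log-loss and a class of $N$ models on which every successful learner with at most $N$ examples needs $\Omega(\ln N/\eta)$ queries. The hard instances satisfy $M\ge4(\mathrm{OPT}+\varepsilon)$.

**High-level proof idea.** We hide a set that occupies a $1/r$ fraction of the domain and contains slightly fewer invalid points than the rest. The examples look uniform, so they do not reveal it. Any good policy does reveal it. The possible sets are arranged so that, even with adaptivity, only about a $1/r$ fraction of the queries can hit the hidden one.

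### 5.1 A Hidden Set

Fix an integer $r\in[2,N^{1/4}]$ and rates $a\in[0,1/4]$ and $b\in[N^{-1/4},1/100]$. Asymptotic notation refers to $N\to\infty$, uniformly in these parameters. Taking $c_1$ small makes $N$ as large as needed. Set

$$
n=N^4,\quad X=[n]\times[r],\quad D=\frac{2b^2}{a+b},\quad k=\Big\lfloor\frac{\ln N}{20D}\Big\rfloor,\quad T=\Big\lfloor\frac{rk}{8}\Big\rfloor .
$$

Since $4N^{-1/2}\le D\le1/50$, we have $k\ge2\ln N$, $T\le N$, and

$$
T=\Theta\Big(\frac{r(a+b)\ln N}{b^2}\Big). \tag{6}
$$

**Lemma 5.3.** There are sets $S_1,\dots,S_N\subseteq X$, each of size $n$, such that:

(a) $|S_i\triangle S_j|>0.9n$ for all $i\ne j$.

(b) For every $A\subseteq X$ with $|A|\le T$, fewer than $\lceil\sqrt N\rceil$ indices $i$ satisfy $|S_i\cap A|\ge k$.

*Proof.* Take the graphs of $N$ independent uniformly random functions $[n]\to[r]$. Hoeffding's inequality gives (a) with probability $1-o(1)$.

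For a fixed $A$ of size $T$,

$$
\Pr(|S_i\cap A|\ge k)\le\binom Tk r^{-k}\le(e/8)^k\le e^{-k}.
$$

With $l=\lceil\sqrt N\rceil$, property (b) therefore fails with probability at most

$$
|X|^TN^le^{-kl}\le\exp(5T\ln N-kl/2)=o(1),
$$

because $5T\le kN^{1/4}$. ∎

Fix such sets, and draw an instance as follows. Choose $i$ uniformly and let $S=S_i$. Give the two parts $S$ and $S^c$ the rates $a_S=a$ and $a_{S^c}=a+b$. In each part $P$, declare a uniformly random set of $\lfloor a_P|P|\rfloor$ points invalid. Let $p$ spread mass $|P|/|X|$ uniformly over the valid points of $P$.

**Lemma 5.4.** Suppose a procedure uses at most $N$ examples and $T$ queries and outputs $h:X\to[0,1]$. Let $h_P$ be the average of $h$ over $P$.

(a) With probability $1-o(1)$, for both parts $P$,

$$
\frac1{|P|}\sum_{x\in P}h(x)c(x)=a_Ph_P\pm O(1/N),\qquad\mathbb E_p[h\mid P]=h_P\pm O(1/N).
$$

(b) $\Pr\big(\|h-\mathbf 1_S\|_1\le0.45n\big)\le0.1+o(1)$.

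*Proof.* We may assume that the examples are drawn first and that no previously seen point is queried. The transcript includes the procedure's random bits.

(a) Condition on $i$ and on the transcript, which reveals at most $2N$ labels. The number of valid points in each part is fixed, so all labelings consistent with the transcript are equally likely. Hence $\sum_Phc$ has conditional mean $a_P\sum_Ph\pm O(N)$. As a sum sampled without replacement, it has variance at most $|P|$.

Since $|P|\ge N^4$, Chebyshev's inequality bounds the probability of a deviation above $|P|/N$ by $N^{-2}$. This gives the first estimate. For the second, subtract it from $h_P$ and divide by the valid fraction of $P$, which is at least $1/2$.

(b) Define an ideal experiment $\mathbb P_i$. Its examples are independent uniform points of $X$. Its answers are independent coins, with bias $a$ in $S_i$ and $a+b$ elsewhere. Given $i$ and the past, each real example or answer is within total variation distance $O(N/n)$ of its ideal counterpart. The full transcripts are thus within $O(N^2/n)=o(1)$, and we may work in the ideal experiment.

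Let $\mathbb P_0$ be the same experiment with bias $a+b$ everywhere. Let $F_i$ be the event that at least $k$ queries fall in $S_i$, or that $\|h-\mathbf 1_{S_i}\|_1\le0.45n$. By Lemma 5.3, at most $\lceil\sqrt N\rceil$ of these events occur on any transcript. Therefore

$$
y_0:=\frac1N\sum_i\mathbb P_0(F_i)\le\frac{\lceil\sqrt N\rceil}{N}.
$$

The event $F_i$ is determined by the transcript stopped at the $k$-th query in $S_i$, if there is one. Only queries in $S_i$ contribute to the relative entropy between the stopped transcripts under $\mathbb P_i$ and $\mathbb P_0$. Writing $\mathrm{kl}$ for binary relative entropy, each contributes

$$
\mathrm{kl}(a,a+b)\le\frac{b^2}{(a+b)(1-a-b)}\le D.
$$

Put $y=\frac1N\sum_i\mathbb P_i(F_i)$. The chain rule, data processing and convexity give

$$
y\ln(1/y_0)-\ln2\le\mathrm{kl}(y,y_0)\le kD\le\frac{\ln N}{20}.
$$

Hence $y\le0.1+o(1)$. ∎

### 5.2 Bounds for Specific Losses

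*Proof of Theorem 5.1.* Choose

$$
a=\alpha,\qquad b=24\zeta,\qquad r=\Big\lfloor\min\Big\{\frac1{8\varepsilon},\frac{2\zeta}{\alpha\varepsilon}\Big\}\Big\rfloor,
$$

where the second entry is infinite if $\alpha=0$. These parameters are admissible, and they satisfy $r\varepsilon\le1/8$ and $\eta+\alpha r\varepsilon\le b/8$. Whichever entry attains the minimum, (6) gives $T=\Omega(\ln N/(\varepsilon\zeta))$.

Let $q_j$ be uniform on $S_j$, and let $L(v)=(1-nv)_+$. The model $q_i$ has invalidity at most $\alpha$ and loss $1-1/r$.

Suppose a learner makes at most $T$ queries and outputs $f$. Put

$$
h=1\wedge nf,\qquad H=\frac1n\sum_{x\in X}h(x),\qquad H'=\frac1n\sum_{x\notin S}h(x).
$$

Then $\mathrm{Loss}(f)=1-\mathbb E_ph$ and $f\ge h/n$. If $f$ is good and the estimates of Lemma 5.4(a) hold, then

$$
H\ge1-r\varepsilon-O(r/N),\qquad\alpha H+bH'\le\alpha+\eta+O(r/N).
$$

Since $r/(Nb)=o(1)$, it follows that $H'\le1/8+o(1)$. Therefore

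$$
\frac1n\|h-\mathbf 1_S\|_1=1-H+2H'\le\frac38+o(1)<0.45.
$$

By Lemma 5.4(b), the output is good with probability at most $0.1+o(1)$. ∎

*Proof of Theorem 5.2.* Let $\sigma=e^{-50}$, and choose $r=2$, $a=0$, $b=\eta/\sigma$ and $M=5\ln n$. Let $q_j$ equal $(1-\sigma)/n$ on $S_j$ and $\sigma/n$ elsewhere. Then

$$
\mathrm{Inv}(q_i)\le\sigma b=\alpha,\qquad\mathrm{Loss}(q_i)\le\ln n-\tfrac12\ln(\sigma/2).
$$

In particular $M\ge4(\mathrm{OPT}+\varepsilon)$ for large $N$.

Suppose a learner makes at most $T$ queries and outputs $f$. Put $h=1\wedge nf$ and $A=\{h\ge\sqrt\sigma\}$. Assume that $f$ is good and that the estimates of Lemma 5.4(a) hold for $h$. From $\mathrm{Inv}(f)\le2\eta$ we get $h_{S^c}\le3\sigma$, and hence $|A\setminus S|\le3\sqrt\sigma\,n$.

Let $\phi=|S\setminus A|/n$. For every $x$,

$$
\ln n-L(f(x))=\ln\max\{nf(x),n^{-4}\}\le\ln\max\{h(x),n^{-4}\}+nf(x).
$$

Take the expectation under $p$. On $S$, the distribution $p$ is uniform and has mass $1/2$. On $S^c$, apply Jensen's inequality and Lemma 5.4(a). Finally, $p(x)\le1/n$ everywhere, so $\mathbb E_p[nf]\le1$. Together with the loss guarantee, this yields

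$$
\tfrac12\ln(\sigma/2)-1\le\ln n-\mathrm{Loss}(f)\le\tfrac\phi4\ln\sigma+\tfrac12\ln(4\sigma)+1.
$$

Thus $12.5\,\phi\le2+\frac12\ln8$, so $\phi<1/4$ and $|A\triangle S|\le0.45n$. Apply Lemma 5.4(b) to the procedure that outputs $\mathbf 1_A$. It shows that $f$ is good with probability at most $0.1+o(1)$. By (6), $T=\Omega(\ln N/\eta)$. ∎

## 6 Conclusion and Future Directions

For finite classes, we have determined the worst-case query complexity up to constants in both settings of Hanneke et al.: fully valid benchmarks with arbitrary monotone losses, and partially valid benchmarks with convex losses. We have also shown that for the log-loss, the number of queries need not depend on the desired accuracy.

Three questions remain. First, our log-loss bounds differ by a factor $\log(1/\eta)$ at $\alpha=\eta$, and we have no matching bounds at other values of $\alpha$. Second, when $\alpha\gg\eta$, the optimal algorithm keeps a weight for every model. We do not know whether its rate is attainable with a risk minimization oracle, or for all classes of bounded pseudo-dimension. Third, it would be useful to treat conditional generation, where validity depends on a prompt.

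## Appendix A: Omitted Details for Infinite Classes

We use the Vapnik–Chervonenkis relative deviation bound in the following form, obtained from Boucheron et al. (2005, Theorem 5.1), Sauer's lemma and the AM–GM inequality. Let a family of sets have VC dimension at most $d$, where $d\ge1$, and let $\theta\in(0,1]$. With probability at least $1-\delta$ over $n$ independent draws from $P$, every set $A$ in the family satisfies

$$
|\hat P(A)-P(A)|\le\theta P(A)+c_0\frac{d\ln(2n)+\ln(2/\delta)}{\theta n}, \tag{7}
$$

where $c_0$ is an absolute constant.

*Proof of Lemma 3.4 for pseudo-dimension $d$.* A union bound over models is no longer available, so we draw fresh samples on dyadic blocks of rounds.

Consider a dyadic block $J=(s,t]=(j2^l,(j+1)2^l]$. Let $B_J=G(g_t)\setminus G(g_s)$, and let $v_J$ be its area. In round $t$, audit $n_J=\lfloor mv_J\rfloor$ fresh uniform points of $B_J$, where $m\ge1$ is chosen below.

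Estimate $a_J(q)=I_t(q)-I_s(q)$ by $\hat a_J(q)$, defined as $v_J/n_J$ times the number of these points that are flagged and lie in $G(q)$. If $n_J=0$, use the estimate $0$, whose error is less than $1/m$.

The region $B_J$ is fixed before its sample is drawn. The events "flagged and in $G(q)$" form a family of VC dimension at most $d$. Also $v_J/n_J\le2/m$ whenever $n_J\ge1$. Apply (7) conditionally with $\theta=\gamma/16$, and take a union bound over the at most $2R$ blocks. With probability at least $1-\delta/2$, for all audited $J$ and all $q$,

$$
|\hat a_J(q)-a_J(q)|\le\frac{\gamma}{16}a_J(q)+O\Big(\frac{d\ln(2mK)+\ln(R/\delta)}{\gamma m}\Big).
$$

Each prefix $(0,t]$ is a disjoint union of at most $1+\log_2R$ completed dyadic blocks. Let $\hat I_t$ be the sum of their estimates. Then (1) holds for some $m=\tilde O\big((d+\ln(1/\delta))/(\gamma\eta)\big)$.

Blocks of one length have disjoint regions, with total area at most $K$. The number of queries is therefore at most $mK(1+\log_2R)$. ∎

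**Number of examples.** Composition with a monotone function does not increase pseudo-dimension. For a $[0,M]$-valued class of pseudo-dimension $d$, a sample of size $\tilde O(M^2(d+\ln(1/\delta))/\varepsilon^2)$ estimates all means within $\varepsilon/8$ with probability at least $1-\delta/4$ (see Anthony and Bartlett, 1999, for both facts). This handles the first sample in Theorems 4.1 and 4.2. The second sample is independent of the at most $R+1$ candidates, so by Hoeffding's inequality $O(M^2\ln(R/\delta)/\varepsilon^2)$ examples suffice for it.
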